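# Sharp Lower-Level Rates for the Iterative Regularized Incremental Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a convex function over the minimizers of a finite sum of nondifferentiable convex functions. Amini and Yousefian proved that their iterative regularized incremental subgradient method converges with lower-level error $O(N^{-(1/2-\epsilon)})$ after $N$ cycles. We keep their recursion and give one predetermined parameter schedule under which the iterates still converge and the error is $o(N^{-1/2})$ on every instance. A dimension-free $O(N^{-1/2})$ bound holds for all $N$. Under growth of unknown order $p$, the same schedule gives $O((\log N/N)^{p/(2p-2)})$ for $p>1$ and a linear rate for $p=1$. Examples in the plane show that these rates are the best the recursion allows, and that a schedule independent of $p$ cannot avoid the logarithm.

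## I. Introduction

The subject of this paper is the selection problem

$$\text{minimize } h(x)\quad\text{subject to}\quad x\in X^*\triangleq\arg\min_{y\in X}f(y),\qquad f\triangleq\sum_{i=1}^m f_i. \tag{P}$$

Let $f^*$ and $h^*$ be the optimal values of the lower and upper levels, and let $X_h^*$ be the solution set of (P).

**Assumption 1 (Problem properties).**

(a) $X\subset\mathbb R^n$ is nonempty, compact and convex.

(b) $f_1,\dots,f_m$ and $h$ are proper closed convex functions whose domains contain $X$ in their interiors.

Amini and Yousefian [1] also assume that $h$ is $\mu_h$-strongly convex, in which case $X_h^*$ is a single point $x_h^*$. We say that $f$ has *growth of order* $p\ge1$ if, for some $\alpha>0$,

$$f(x)-f^*\ge\alpha\operatorname{dist}(x,X^*)^p\qquad\text{for all }x\in X. \tag{1}$$

### A. Example problems

**(i) Many convex constraints:** Consistent constraints $c_i(x)\le0$ are modeled by $f_i=\max\{0,c_i\}$. If the $f_i$ and $X$ are semialgebraic, the Łojasiewicz inequality [2] gives (1). The order $p$ is usually unknown.

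**(ii) Sparse classification:** Let the $f_i$ be hinge losses, $h$ the elastic net, and $X$ a box. Since $f$ and $X$ are polyhedral, (1) holds with $p=1$. The constant $\alpha$ is usually unknown.

### B. Existing methods

**(i) Iterative regularization:** The method IR-IG of [1] takes incremental subgradient steps of size $\gamma_k$ on $f+\lambda_kh$. Theorem 2 of [1] gives convergence to $x_h^*$ with lower-level error $O(N^{-(1/2-\epsilon)})$. Helou and Simões [5] prove convergence of related methods for merely convex $h$. Kaushik, Samadi and Yousefian [10] obtain rates at both levels for variational inequality constraints. For nonsmooth $f$, these analyses all need $\gamma_k/\lambda_k\to0$. Faster rates are known for composite problems with proximal oracles [15], [17].

**(ii) Fixed penalties:** Chen et al. [4] assume (1) and tune a penalty parameter using $p$ and $\alpha$.

**(iii) Bisection:** Zhang et al. [18] reach $N^{-1/2}$ at both levels up to a logarithm. Their method uses values and subgradients of the full sum $f$.

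**Table I.** Guarantees for a nonsmooth lower level.

| Paper | Incremental | Lower-level error | Upper level |
|---|---|---|---|
| [5] | yes | asymptotic | asymptotic |
| [1] | yes | $O(N^{-(1/2-\epsilon)})$ | asymptotic |
| [10] | yes | $O(N^{-b})$, $b<1/2$ (dual gap) | $O(N^{-(1/2-b)})$ |
| [18] | no | $\tilde O(N^{-1/2})$ | $\tilde O(N^{-1/2})$ |
| [4], known $p$, strongly convex $h$ | no | $O(N^{-p/(2p-1)})$ | $O(N^{-1/(2p-1)})$ |
| **This work** | yes | $o(N^{-1/2})$ | asymptotic |
| **This work**, unknown $p>1$ | yes | $O((\log N/N)^{p/(2p-2)})$ | asymptotic |
| **This work**, $p=1$ | yes | $O(e^{-cN})$ | asymptotic |

### C. Main contributions

Theorem 2 proves the last three rows of Table I for a single schedule, which needs no function values, problem constants or time horizon. On every semialgebraic instance, the exponent $1/2-\epsilon$ of [1] is thus replaced by one larger than $1/2$. If $h$ is also strongly convex, the distance to $x_h^*$ decays polynomially.

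Theorem 3 gives matching lower bounds for the recursion, already for $n=m=2$.

The main tool is Theorem 1, which weakens $\gamma_k/\lambda_k\to0$ to $\sup_k\gamma_k/\lambda_k<\infty$, allows nonmonotone steps, and covers every convex $h$.

**Remark 1.** Unlike [4], [10] and [18], we give no explicit exponent for $h-h^*$. Our lower bounds concern the IR-IG recursion, not all first-order methods.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathcal P_X$ is the projection onto $X$, and $t_+=\max\{t,0\}$. The diameter of $X$ is $D$. The constants $C_f,C_h>0$ bound the subgradients of the $f_i$ and of $h$ on $X$; they exist by Assumption 1. For $x\in X$, let

$$\partial_X\phi(x)=\{v:\ \phi(y)\ge\phi(x)+v^T(y-x)\text{ for all }y\in X\}.$$

Section II states the method. Sections III and IV prove convergence and rates, Section V proves the lower bounds, and Section VI concludes.

## II. Algorithm outline

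**Algorithm 1 (the IR-IG recursion of [1]).** Choose $x_0\in X$. In cycle $k=0,1,\dots$, set $x_{k,0}=x_k$, compute

$$x_{k,i}=\mathcal P_X\Big(x_{k,i-1}-\gamma_k\Big(g_{f_i}(x_{k,i-1})+\frac{\lambda_k}{m}g_h(x_{k,i-1})\Big)\Big),\qquad i=1,\dots,m, \tag{2}$$

and set $x_{k+1}=x_{k,m}$. Here $g_{f_i}$ and $g_h$ denote arbitrary subgradients.

**Definition 1 (Staged schedule).** Fix any $\bar\gamma,\bar\lambda>0$. The cycles are grouped into consecutive epochs $j=0,1,\dots$. Epoch $j$ consists of $M=2^j$ stages. Stage $l\in\{1,\dots,M\}$ lasts

$$n_l=\left\lceil M\max\left\{\frac1{l^2},\ \frac{j}{(j+l)^2},\ \frac1{\sqrt{lM}}\right\}\right\rceil$$

cycles and uses

$$\gamma_k=\bar\gamma\tau_l,\qquad\lambda_k=\bar\lambda\tau_l,\qquad\tau_l=2^{-l}/\sqrt M.$$

Let $T_j$ be the index of the last cycle of epoch $j$. For $T_j\le N<T_{j+1}$, the output is $\hat x_N=x_{T_j}$.

The three terms in the maximum serve general instances, growth of order $p>1$, and growth of order one, respectively.

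We have $n_1=M$, $n_M=1$ and $n_l\le n_{l-1}\le4n_l$. The three terms sum over $l$ to at most $2$, $1$ and $2$, so an epoch has at most $6M$ cycles. Hence

$$M\le N+1\le24M\qquad\text{for }T_j\le N<T_{j+1}. \tag{3}$$

## III. Convergence analysis

This section treats general bounded positive parameter sequences. Put

$$L=mC_f+C_h\sup_k\lambda_k,\qquad e_k=4L^2\gamma_k+C_hD\lambda_k,\qquad F_k=f(x_k)-f^*.$$

To account for the projections, let $\phi_i=f_i$ and $\phi_{m+i}=0$ for $1\le i\le m$. For $\mathbf v=(v_1,\dots,v_{2m})\in(\mathbb R^n)^{2m}$ and $z\in X$, define

$$|\mathbf v|=\sum_i\|v_i\|,\qquad S\mathbf v=\sum_iv_i,\qquad \mathcal E_z(\mathbf v)=\sum_i\max_{y\in X}\{\phi_i(z)+v_i^T(y-z)-\phi_i(y)\}.$$

The function $\mathcal E_z$ is continuous and nonnegative. It vanishes exactly when $v_i\in\partial_X\phi_i(z)$ for all $i$. The first lemma refines the standard estimate of Nedić and Bertsekas [12] by retaining this term.

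**Lemma 1 (One cycle).** Under Assumption 1, we can write $x_{k+1}=x_k-\gamma_k(S\mathbf v_k+\lambda_ks_k)$, where for every $z\in X$:

(a) $\|x_{k+1}-x_k\|\le L\gamma_k$, $|\mathbf v_k|\le2L$ and $\|s_k\|\le C_h$;

(b) $v_{k,i}\in\partial_X\phi_i(\xi_{k,i})$ for points $\xi_{k,i}\in X$ with $\|\xi_{k,i}-x_k\|\le L\gamma_k$;

(c) $s_k^T(x_k-z)\ge h(x_k)-h(z)-2C_hL\gamma_k$.

Consequently,

$$(S\mathbf v_k)^T(x_k-z)\ge f(x_k)-f(z)+\mathcal E_z(\mathbf v_k)-3L^2\gamma_k, \tag{4}$$

$$2\gamma_k\big(f(x_k)-f(z)+\mathcal E_z(\mathbf v_k)\big)\le\|x_k-z\|^2-\|x_{k+1}-z\|^2+2\gamma_ke_k. \tag{5}$$

*Proof.* Let $a_i$ be the vector multiplying $\gamma_k$ in (2), so $\|a_i\|\le L/m$. For $1\le i\le m$, set

$$v_{k,i}=g_{f_i}(x_{k,i-1}),\qquad v_{k,m+i}=(x_{k,i-1}-\gamma_ka_i-x_{k,i})/\gamma_k,$$

with $\xi_{k,i}=x_{k,i-1}$ and $\xi_{k,m+i}=x_{k,i}$. Let $s_k=\frac1m\sum_ig_h(x_{k,i-1})$.

The vector $v_{k,m+i}$ is normal to $X$ at $x_{k,i}$. Since $x_{k,i-1}\in X$, both $\|v_{k,m+i}\|$ and $\|x_{k,i}-x_{k,i-1}\|/\gamma_k$ are at most $\|a_i\|$. This gives (a) and (b). The subgradient inequality and the Lipschitz continuity of $h$ give (c).

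By (b), the $i$th maximum in $\mathcal E_z(\mathbf v_k)$ is attained at $\xi_{k,i}$. Replacing every $\xi_{k,i}$ by $x_k$ changes the sum by at most $(mC_f+2L)L\gamma_k$, which proves (4). Expanding $\|x_{k+1}-z\|^2$ and using (a) and (4) gives (5). ∎

**Assumption 2.** The parameters are positive, and

$$\lambda_k\to0,\qquad\sum_k\gamma_k\lambda_k=\infty,\qquad\sup_k\frac{\gamma_k}{\lambda_k}<\infty,\qquad\sum_k|\gamma_{k+1}-\gamma_k|<\infty.$$

Both assumptions are in force for the rest of this section. They imply $\gamma_k\to0$, $\sum_k\gamma_k=\infty$ and $e_k=O(\lambda_k)$. The next lemma is standard; compare [5, Proposition 2].

**Lemma 2.** $\operatorname{dist}(x_k,X^*)\to0$.

*Proof.* Let $a_k=\operatorname{dist}(x_k,X^*)^2$. By (5), $a_{k+1}\le a_k-2\gamma_k(F_k-e_k)$. Given $\delta>0$, compactness yields $c>0$ such that $a_k\ge\delta$ implies $F_k\ge c$. Thus $a_{k+1}\le\max\{a_k-c\gamma_k,2\delta\}$ for large $k$, and eventually $a_k\le2\delta$. ∎

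When $\gamma_k$ and $\lambda_k$ are comparable, the error of order $\gamma_k^2$ in one cycle is as large as the progress of order $\gamma_k\lambda_k$ due to $h$. We will show that, to leading order, this error comes from motion in a subspace along which $f$ grows linearly, where it cannot accumulate. Related ideas appear in the $\mathcal{VU}$-decomposition [11] and in the study of oscillation compensation [3].

Fix $z\in X^*$. The set $K=\partial_Xf(z)$ is convex and contains $0$, so

$$V=\{v:\ tv\in K\text{ and }-tv\in K\text{ for some }t>0\}$$

is a subspace. Let $P$ be the orthogonal projector onto $V$, and let $Q=I-P$. The set $K$ contains small positive and negative multiples of a basis of $V$, and hence a ball of $V$ about $0$ of some radius $\rho>0$. Therefore

$$f(x)-f^*\ge\rho\|P(x-z)\|\qquad\text{for all }x\in X. \tag{6}$$

Define

$$\mathcal F=\{\mathbf w:\ \mathcal E_z(\mathbf w)=0,\ S\mathbf w\in V\},\qquad d(\mathbf v)=\min_{\mathbf w\in\mathcal F}|\mathbf v-\mathbf w|.$$

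The set $\mathcal F$ is closed. It is nonempty because optimality of $z$ gives $g_i\in\partial f_i(z)$ with $-\sum_ig_i$ normal to $X$ at $z$.

For $t\ge0$, let $\omega(t)$ be the supremum of $\sum_r\theta_rd(\mathbf v^r)$ over all finite families satisfying

$$|\mathbf v^r|\le2L,\quad\theta_r\ge0,\quad\sum_r\theta_r\le1,\quad\sum_r\theta_r\mathcal E_z(\mathbf v^r)+\Big\|\sum_r\theta_rS\mathbf v^r\Big\|\le t.$$

The function $\omega$ is bounded and nondecreasing.

**Lemma 3.** $\omega(t)\to0$ as $t\downarrow0$.

*Proof.* Suppose not. Regard the families as measures on the compact set $\{|\mathbf v|\le2L\}$, take a weak limit, and normalize. This gives a probability measure $\nu$ under which $\mathcal E_z$ and $S$ have mean zero and $d$ has positive mean.

Then $\mathcal E_z=0$ on the support of $\nu$, so $Z=\operatorname{conv}S(\operatorname{supp}\nu)$ is contained in $K$. If $0$ were not in the relative interior of $Z$, proper separation [14, Theorem 11.3] would give a linear functional that is nonnegative on $Z$ and not identically zero there. Its composition with $S$ would have positive mean, which is impossible.

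So $0$ is in the relative interior of $Z$. Every $v\in Z$ then satisfies $\pm tv\in Z\subseteq K$ for small $t>0$, and hence $Z\subseteq V$. Thus $\operatorname{supp}\nu\subseteq\mathcal F$ and $d$ has mean zero, a contradiction. ∎

Write $y_k=x_k-z$ and $d_k=d(\mathbf v_k)$. For $R\ge R_0\triangleq\max\{2L,3L^2/\rho\}$, let

$$\Psi_k(y)=\|Qy\|^2+(\|Py\|-R\gamma_k)_+^2.$$

This is the squared distance from $y$ to the ball of radius $R\gamma_k$ in $V$.

**Lemma 4 (A recursive bound).** For every $k$,

$$\Psi_k(y_{k+1})\le\Psi_k(y_k)-2\gamma_k\lambda_k\big(h(x_k)-h(z)\big)+5R\gamma_k^2(d_k+C_h\lambda_k)+\frac{2L^2}{\rho R}\gamma_kF_k.$$

*Proof.* Drop the index $k$. Put $v=S\mathbf v$ and $g=v+\lambda s$, so that $\|g\|\le L$. Choose $\mathbf w\in\mathcal F$ with $|\mathbf v-\mathbf w|=d$, and put $w=S\mathbf w$.

Monotonicity of $\partial_X\phi_i$ gives $(v_i-w_i)^T(\xi_i-z)\ge0$. Summing and using Lemma 1(b), we get $(v-w)^Ty\ge-L\gamma d$. Since $Qw=0$ and $\|v-w\|\le d$,

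$$\|Qv\|\le d,\qquad v^TQy=(v-w)^T(y-Py)\ge-(L\gamma+\|Py\|)d. \tag{7}$$

The point of the ball nearest to $y$ is $\zeta=\theta Py$, where $\theta=\min\{1,R\gamma/\|Py\|\}$ and $\theta=1$ if $Py=0$. Note that $y-\zeta=(1-\theta)y+\theta Qy$. If $\theta<1$, then (4) and (6) give $v^Ty\ge(\rho R-3L^2)\gamma\ge0$. In all cases, (7) therefore yields $v^T(y-\zeta)\ge-(L+R)\gamma d$. With Lemma 1(c),

$$g^T(y-\zeta)\ge\lambda\big(h(x)-h(z)\big)-(L+R)\gamma d-(2L+R)C_h\gamma\lambda. \tag{8}$$

It remains to bound the remainder

$$r=\Psi(y-\gamma g)-\Psi(y)+2\gamma g^T(y-\zeta).$$

If $\|Py\|\le(R-L)\gamma$, then both $Py$ and $P(y-\gamma g)$ lie in the ball. Hence $r=\gamma^2\|Qg\|^2\le L\gamma^2(d+C_h\lambda)$.

Otherwise $\gamma\le2\|Py\|/R\le2F/(\rho R)$. Since $\Psi(y-\gamma g)\le\|y-\gamma g-\zeta\|^2$, we get $r\le L^2\gamma^2\le2L^2\gamma F/(\rho R)$.

Combining these bounds with (8) and $L\le R/2$ proves the lemma. ∎

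Let $\kappa_N=\sum_{k\ge N}|\gamma_{k+1}-\gamma_k|+\sup_{k\ge N}\lambda_k$. Then $\kappa_N\to0$, and $\gamma_k,\lambda_k\le\kappa_N$ for $k\ge N$.

**Proposition 1 (The accumulated error vanishes).** For every $z\in X^*$ and $\Lambda>0$ there is a constant $C$ with the following property. Whenever $N<N'$ and $\sum_{k=N}^{N'-1}\gamma_k\lambda_k\le\Lambda$,

$$\|x_{N'}-z\|^2-\|x_N-z\|^2+2\sum_{k=N}^{N'-1}\gamma_k\lambda_k\big(h(x_k)-h(z)\big)\le C\sqrt{\kappa_N+\omega(\kappa_N)}. \tag{9}$$

*Proof.* Sums run over $N\le k<N'$, and $C$ denotes constants independent of $N$, $N'$ and $R$. Assumption 2 and (5) give

$$\sum\gamma_k^2\le C,\qquad\sum\gamma_k\big(F_k+\mathcal E_z(\mathbf v_k)\big)\le C. \tag{10}$$

In particular, $\sum\gamma_k^2\mathcal E_z(\mathbf v_k)\le C\kappa_N$. Moreover,

$$\sum\gamma_k^2S\mathbf v_k=\sum\gamma_k(y_k-y_{k+1})-\sum\gamma_k^2\lambda_ks_k,$$

and summation by parts bounds the norm of this vector by $(3D+C_h\Lambda)\kappa_N$. For large enough $C$, the weights $\gamma_k^2/C$ are thus admissible in the definition of $\omega(\kappa_N)$. Hence

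$$\sum\gamma_k^2d_k\le C\omega(\kappa_N).$$

For $\|y\|\le D$ we have

$$|\Psi_{k+1}(y)-\Psi_k(y)|\le2DR|\gamma_{k+1}-\gamma_k|,\qquad\big|\Psi_k(y)-\|y\|^2\big|\le2DR\gamma_k.$$

Summing Lemma 4 therefore bounds the left side of (9) by $C(R\eta+1/R)$, where $\eta=\kappa_N+\omega(\kappa_N)$. Take $R=R_0+\eta^{-1/2}$ and use the boundedness of $\eta$. ∎

**Theorem 1 (Convergence of the iterates).** Under Assumptions 1 and 2, $\operatorname{dist}(x_k,X_h^*)\to0$. In particular, $x_k\to x_h^*$ if $h$ is strongly convex.

*Proof.* Let $b_k=\operatorname{dist}(x_k,X_h^*)^2$, and suppose that $\beta=\limsup b_k>0$. All cluster points lie in $X^*$ by Lemma 2. Hence there is $c>0$ such that, for large $k$, $b_k>\beta/2$ implies $h(x_k)\ge h^*+c$.

Choose $N'_r\to\infty$ with $b_{N'_r}\to\beta$. Let $N_r$ be the largest index below $N'_r$ for which

$$b_{N_r}\le\beta/2\qquad\text{or}\qquad\sigma_r\triangleq\sum_{k=N_r}^{N'_r-1}\gamma_k\lambda_k\ge1.$$

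By Assumption 2, $N_r$ exists for large $r$, it tends to infinity, and eventually $\sigma_r\le2$. Pass to a subsequence on which $x_{N_r}\to\bar x$ and $\sigma_r\to\sigma$. Let $z$ be the projection of $\bar x$ onto $X_h^*$, and let $\bar b=\|\bar x-z\|^2\le\beta$.

For $N_r<k<N'_r$ we have $h(x_k)\ge h^*+c$, and the term $k=N_r$ in (9) tends to zero. Proposition 1 and Lemma 3 give $\beta-\bar b+2c\sigma\le0$. This is impossible, because $\bar b\le\beta/2$ or $\sigma\ge1$. ∎

## IV. Rate analysis

We now use the staged schedule. Put $E=4L^2\bar\gamma+C_hD\bar\lambda$, so that $e_k=E\tau_l$ in stage $l$.

Several devices in this section come from single-level optimization. Geometrically decreasing steps under growth conditions are analyzed in [8]. Juditsky and Nesterov [9] use logarithmically many stages to obtain the rate $(\log N/N)^{p/(2p-2)}$ for uniformly convex functions. Comparison with an earlier iterate follows [16] and [7]. Hinder and Jiang [6] obtain a little-$o$ rate from the shrinking distance to the minimizers.

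Fix an epoch $j$. Let $k_l$ minimize $F_k$ over stage $l$, and put $G_l=F_{k_l}$ and $\Gamma_l=n_l\bar\gamma\tau_l$.

**Lemma 5.** We have $G_1\le(2D^2/\bar\gamma+E)\tau_1$, and

$$G_l\le\frac{\operatorname{dist}(x_{k_{l-1}},X^*)^2}{2\Gamma_l}+17E\tau_l\qquad(2\le l\le M), \tag{11}$$

$$F_{T_j}\le G_l+17E\tau_l\qquad(1\le l\le M). \tag{12}$$

*Proof.* For the first bound, sum (5) over stage 1 with $z\in X^*$, and use $\Gamma_1=\bar\gamma/(4\tau_1)$.

Now let $l\ge2$, and let $z\in X$ satisfy $f(z)\le f(x_{k_{l-1}})$. Sum (5) from $k_{l-1}$ to the end of stage $l$. The terms from stage $l-1$ on the left are nonnegative, and $\Gamma_{l-1}\tau_{l-1}\le16\Gamma_l\tau_l$. Therefore

$$f(x_{k_l})-f(z)\le\frac{\|x_{k_{l-1}}-z\|^2}{2\Gamma_l}+17E\tau_l.$$

Taking $z=\mathcal P_{X^*}(x_{k_{l-1}})$ gives (11). Taking $z=x_{k_{l-1}}$ gives $G_l\le G_{l-1}+17E\tau_l$. Since $G_M=F_{T_j}$ and $\sum_{l'>l}\tau_{l'}\le\tau_l$, this proves (12). ∎

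**Theorem 2 (Rates for the staged schedule).** Let Assumption 1 hold, and run Algorithm 1 with the schedule of Definition 1.

(a) $\operatorname{dist}(x_k,X_h^*)\to0$. If $h$ is strongly convex, then $x_k$ and $\hat x_N$ converge to $x_h^*$.

(b) $f(\hat x_N)-f^*=o(N^{-1/2})$. Moreover, for every $N\ge0$,

$$f(\hat x_N)-f^*\le\frac{5(D^2/\bar\gamma+9E)}{\sqrt{N+1}}.$$

(c) If (1) holds with $p>1$, then $f(\hat x_N)-f^*=O\big((\log N/N)^{p/(2p-2)}\big)$. If it holds with $p=1$, then $f(\hat x_N)-f^*=O(e^{-cN})$ for some $c>0$.

(d) If $X$ and the $f_i$ are semialgebraic and $h$ is strongly convex, then $\|\hat x_N-x_h^*\|=O(N^{-c})$ for some $c>0$.

*Proof.* (a) The ratio $\gamma_k/\lambda_k$ is constant. Within epoch $j$, the steps are nonincreasing and at most $\bar\gamma2^{-j/2}$. Hence they have finite total variation, and $\kappa_k=O(2^{-j/2})$ on epoch $j$. The sum of $\gamma_k\lambda_k$ over each epoch lies between $\bar\gamma\bar\lambda/4$ and $\bar\gamma\bar\lambda/3$. So Assumption 2 holds and Theorem 1 applies.

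(b) The explicit bound follows from (12) with $l=1$, the bound on $G_1$, and (3). For fixed $l\ge2$, relations (11), (12) and $n_l\ge M/l^2$ give

$$\sqrt M\,F_{T_j}\le\frac{l^22^l}{2\bar\gamma}\operatorname{dist}(x_{k_{l-1}},X^*)^2+34E\,2^{-l}.$$

By Lemma 2, the first term vanishes as $j\to\infty$. Since $l$ is arbitrary, $\sqrt M\,F_{T_j}\to0$.

(c) Put $A=2D^2/\bar\gamma+18E$ and $C_0=(2A/\alpha)^{2/p}/(2E\bar\gamma)$. We claim that $G_l\le A\tau_l$ for every stage $l$ satisfying

$$n_l\,\tau_l^{2-2/p}\ge C_0. \tag{13}$$

The left side of (13) is nonincreasing in $l$, so we may argue by induction. Lemma 5 covers $l=1$. If $G_{l-1}\le2A\tau_l$, then (1), (11) and (13) give

$$G_l\le\frac{(2A\tau_l/\alpha)^{2/p}}{2n_l\bar\gamma\tau_l}+17E\tau_l\le18E\tau_l\le A\tau_l.$$

By (12), every stage satisfying (13) therefore gives $F_{T_j}\le(A+17E)\tau_l$.

If $p=1$, take $l=\lfloor M/(1+C_0^2)\rfloor$, which is positive for large $j$. Then $n_l\ge\sqrt{M/l}\ge C_0$ and $\tau_l\le2^{-l}$. With (3), this is the linear rate.

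If $p>1$, put $q=p/(2p-2)>1/2$ and $\delta_j=\big(C_0(1+q)^2j/M\big)^q$. Let $l$ be the largest integer with $2^{-l}/\sqrt M\ge\delta_j$. For large $j$ we have $M^{-q}\le\delta_j\le\tau_1$, so $1\le l\le qj\le M$. Thus

$$n_l\ge\frac{Mj}{(j+l)^2}\ge\frac{M}{(1+q)^2j}.$$

Since $2-2/p=1/q$, condition (13) holds. Finally $\tau_l<2\delta_j$, and (3) gives the stated rate.

(d) Take $z=x_h^*$. By Carathéodory's theorem for cones, families of $n+3$ points suffice in the definition of $\omega$. Hence $\omega$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable that tends to $0$ as $t\downarrow0$ is $O(t^\sigma)$ for some $\sigma>0$ [2]. By Lemma 3, this applies to $\omega$. Also, (1) holds for some $p$ by the Łojasiewicz inequality.

There is $g\in\partial h(z)$ with $g^T(x-z)\ge0$ on $X^*$. Consequently

$$h(x)-h(z)\ge\tfrac{\mu_h}2\|x-z\|^2-C_h\operatorname{dist}(x,X^*)\qquad\text{for all }x\in X.$$

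By (10), the sum of $\gamma_k\lambda_kF_k$ over epoch $j$ is $O(2^{-j/2})$. By (1) and Hölder's inequality, the sum of $\gamma_k\lambda_k\operatorname{dist}(x_k,X^*)$ is $O(2^{-j/(2p)})$. Proposition 1 now gives a geometrically decaying sequence $\eta_j$ such that, for every $N$ in epoch $j$,

$$\|y_{T_j+1}\|^2+\mu_h\sum_{k=N}^{T_j}\gamma_k\lambda_k\|y_k\|^2\le\|y_N\|^2+\eta_j.$$

In particular, $\|y_k\|^2\ge\|y_{T_j+1}\|^2-\eta_j$ throughout the epoch. Substituting this into the sum, with $N=T_{j-1}+1$, yields

$$\|y_{T_j+1}\|^2\le\frac{\|y_{T_{j-1}+1}\|^2}{1+\mu_h\bar\gamma\bar\lambda/4}+\eta_j.$$

So $\|y_{T_j+1}\|$ decays geometrically in $j$. Lemma 1(a) and (3) finish the proof. ∎

With $\bar\lambda=mC_f/C_h$ and $\bar\gamma=D/L$, the bound in (b) is an absolute constant times $mC_fD/\sqrt{N+1}$. This is the dimension-free minimax order for $N$ subgradient evaluations of an $mC_f$-Lipschitz function [13].

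**Remark 2.** The proofs use the recursion only through Lemma 1, so the order of the components may change from cycle to cycle. They also cover the aggregated method raised in [1, Remark 1]:

$$x_{k+1}=\mathcal P_X\Big(x_k-\gamma_k\Big(\sum_ig_{f_i}(x_{k-t_{k,i}})+\lambda_kg_h(x_k)\Big)\Big),\qquad0\le t_{k,i}\le\min\{k,\bar t\}.$$

Indeed, the staged schedule satisfies $\gamma_{k-1}\le2\gamma_k$, so Lemma 1 holds for this method with $2^{\bar t+1}L$ in place of $L$.

## V. Lower bounds

Let $\varphi:\mathbb R\to\mathbb R$ be convex and differentiable, with $\varphi(0)=0$ and $0<\varphi'\le1/2$ on $(0,1]$. Write $x=(u,w)$, and consider the instance

$$X=[0,1]^2,\qquad f_1=-w,\qquad f_2=w+\max\{\varphi(u),w\},\qquad h=\tfrac12\|x-(1,1)\|^2, \tag{14}$$

with $x_0=(1,1)$. Then $f=\max\{\varphi(u),w\}$, $f^*=0$ and $X^*=\{0\}$. The constants $C_f$, $C_h$, $D$ and $\mu_h$ can be taken independent of $\varphi$.

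Run Algorithm 1 with arbitrary positive parameters and arbitrary subgradient choices. Let $\Delta_N$ be the minimum of $f$ over the convex hull of all points $x_{k,i}$ with $k<N$. It bounds from below the error of every iterate and every weighted average. Define

$$W_N(\epsilon)=\sum_{k<N:\ \gamma_k\le\epsilon}\gamma_k.$$

**Lemma 6.** Each cycle reduces $u$ by at most a quarter of its value. If $0<t\le1$ and $\Delta_N<\varphi(t/2)$, then

$$W_N(\varphi(t))\,\varphi'(t)\ge t/4.$$

In particular, $N\varphi(t)\varphi'(t)<t/4$ implies $\Delta_N\ge\varphi(t/2)$.

*Proof.* Both partial derivatives of $h$ are nonpositive on $X$. So the first step of cycle $k$ does not decrease $u$, and it ends at a point $(u,w)$ with $w\ge\min\{1,\gamma_k\}$. The second step can decrease $u$ only if $w\le\varphi(u)$. Since $\varphi(u)\le u/2<1$, this forces $\gamma_k\le\varphi(u)$. The decrease is then at most $\gamma_k\varphi'(u)\le u/4$.

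If $\Delta_N<\varphi(t/2)$, some generated point has $u<t/2$. Consider the last earlier point with $u\ge t$. Its successor has $u\ge3t/4$. The remaining decrease exceeds $t/4$ and is made by steps starting below $t$. Each such decreasing step has $\gamma_k\le\varphi(t)$ and contributes at most $\gamma_k\varphi'(t)$. The last claim follows from $W_N(\epsilon)\le N\epsilon$. ∎

**Theorem 3 (Sharpness of the rates).**

(a) For every positive sequence $r_N\to0$, there is an instance (14) on which every choice of parameters gives $\Delta_N\ge r_N/\sqrt N$ for infinitely many $N$.

(b) For $p\ge1$, let $\varphi(u)=u^p/(2p)$ on $u\ge0$. This instance has growth of order $p$. Every choice of parameters gives, for all $N\ge1$,

$$\Delta_N\ge\frac{N^{-p/(2p-2)}}{2^{p+1}p}\quad\text{if }p>1,\qquad\Delta_N\ge\frac12\Big(\frac34\Big)^N\quad\text{if }p=1.$$

(c) Fix any sequence $\{\gamma_k\}$ that does not depend on $p$. For almost every $p>1$, the instance in (b) satisfies

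$$\limsup_{N\to\infty}\,(N/\log N)^{p/(2p-2)}\Delta_N>0.$$

In (a) and (b), the parameters may be chosen adaptively and with full knowledge of the instance.

*Proof.* (a) As in [6], we combine hard instances at a sparse sequence of scales. Put $t_i=4^{-i}$ for $i\ge1$. Choose positive integers $N_i$ with $N_{i+1}\ge4N_i$ and $r_{N_i}\le t_i^2/128$. Let

$$c_i=\frac1{8\sqrt{N_i}},\qquad\varphi(u)=\sum_{i\ge1}c_i\,(u-t_i/4)_+^2.$$

Since $c_{i+1}\le c_i/2$ and $c_1\le1/8$, this $\varphi$ is admissible. The terms with index below $i$ vanish on $[0,t_i]$, so $\varphi(t_i)\le2c_it_i^2$ and $\varphi'(t_i)\le4c_it_i$. Hence $N_i\varphi(t_i)\varphi'(t_i)\le t_i^3/8<t_i/4$. Lemma 6 gives

$$\Delta_{N_i}\ge\varphi(t_i/2)\ge c_it_i^2/16\ge r_{N_i}/\sqrt{N_i}.$$

(b) Growth follows from $f\ge\max\{u,w\}^p/(2p)$ on $X$. For $p>1$, apply the last claim of Lemma 6 with $t=N^{-1/(2p-2)}$. For $p=1$, apply its first claim.

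(c) Parametrize $p>1$ by $q=p/(2p-2)\in(1/2,\infty)$. This change of variable preserves null sets. Lemma 6 with $\epsilon=\varphi(t)$ gives a constant $c_p>0$ such that

$$2^p\Delta_N<\epsilon\le\frac1{2p}\quad\Longrightarrow\quad\frac{W_N(\epsilon)}{\epsilon}\ge c_p\,\epsilon^{-1/q}. \tag{15}$$

On the other hand,

$$\int_0^\infty\frac{W_N(\epsilon)}{\epsilon^2}\,d\epsilon=\sum_{k<N}\gamma_k\int_{\gamma_k}^\infty\frac{d\epsilon}{\epsilon^2}=N. \tag{16}$$

For integers $N\ge2$ and $r\ge1$, put $B_N=N/\log N$ and

$$H_{N,r}(q)=\frac{\log B_N}{N}\cdot\frac{W_N(\epsilon)}{\epsilon},\qquad\text{where }\epsilon=\frac{B_N^{-q}}{r}.$$

Changing variables in (16) gives $\int_{1/2}^\infty H_{N,r}(q)\,dq\le1$. By Fatou's lemma, applied twice, $H(q)=\liminf_r\liminf_NH_{N,r}(q)$ is finite almost everywhere.

Suppose that $\Delta_N=o(B_N^{-q})$ on the instance with parameter $q$. Then (15) gives $\liminf_NH_{N,r}(q)\ge c_pr^{1/q}$ for every $r$, so $H(q)=\infty$. Such $q$ form a null set. ∎

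Finally, Theorem 1 is exact for the power laws considered in [1], where $a>b$, $a>1/2$ and $a+b<1$ were required.

**Proposition 2.** Let $\gamma_k=\gamma_0(k+1)^{-a}$ and $\lambda_k=\lambda_0(k+1)^{-b}$ with $a,b,\gamma_0,\lambda_0>0$. Then $x_k\to x_h^*$ for every instance with strongly convex $h$ and every $x_0$ if and only if $b\le a$ and $a+b\le1$.

*Proof.* Sufficiency follows from Theorem 1.

If $a+b>1$, take $m=1$, $f=0$, $X=[0,1]$, $x_0=1$ and $h=\mu x^2/2$ with $0<\mu\gamma_0\lambda_0<1$. Then $x_k=\prod_{t<k}(1-\mu\gamma_t\lambda_t)$ has a positive limit, whereas $x_h^*=0$.

If $b>a$, choose $\delta>0$ with $a(1+\delta)<b$, and take

$$X=[1,2]\times[-1,1],\qquad f_{1,2}(u,w)=|w|^{1+\delta}u^{-\delta}\pm w,\qquad h=\tfrac12\|x\|^2.$$

The first term of $f_{1,2}$ is a perspective function, so it is convex for $u>0$. The solution is $x_h^*=(1,0)$. Suppose that $x_k\to x_h^*$.

For large $k$, the projections leave $w$ unchanged and can only increase $u$. The first step of cycle $k$ changes $w$ by $-(1+o(1))\gamma_k$, so $|w|\ge\gamma_k/3$ at one of the two evaluation points. Hence, for large $k$,

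$$u_{k+1}-u_k\ge\delta\gamma_k(\gamma_k/6)^{1+\delta}-2\gamma_k\lambda_k>0.$$

An eventually strictly increasing sequence in $[1,2]$ cannot converge to $1$. ∎

## VI. Concluding remarks

One predetermined schedule lets IR-IG solve the selection problem with a lower-level rate strictly better than $N^{-1/2}$ on every instance. It also adapts to every order of growth at the smallest cost available to such a schedule. Two questions remain open here. The modulus $\omega$ comes from a compactness argument, and explicit bounds on it would make the exponent in Theorem 2(d) explicit. We have also not determined the best trade-off between the lower-level and upper-level rates over all schedules.
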